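# The Limits of Dynamic Conservation Planning over T Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that land for a nature reserve comes on the market over $T$ rounds, each with its own budget, and that species do not colonize one patch from another. Golovin et al. (2011) showed that opportunistic selection secures half the persistence attained by a clairvoyant planner, and 38.7% in polynomial time. We ask how far these guarantees can be raised by randomized policies that know $T$, when the offers are unknown but fixed in advance. Without computational limits, the optimal ratio is exactly $(T+1)/(2T)$. For polynomial time, we fix $T$, take the objective to be a list of scenarios, and assume $\mathrm{NP}\ne\mathrm{RP}$. With equal costs, we find the exact threshold for every $T$, which is $1/2+(1+o(1))/(4T)$. With arbitrary costs, we find it up to $O(T^{-2})$, and it is $0.4828\ldots+(0.2527\ldots+o(1))/T$. All of our hard instances have a single species.

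## 1 Introduction

A conservation agency rarely buys a reserve all at once. It spends each year's budget on the land then for sale, without knowing what will be offered later. Golovin et al. (2011) formalized this task as *dynamic reserve design*. When there is no colonization between patches, they proved that maximizing the immediate gain in each round is $1/2$-competitive with a clairvoyant policy. Each round is NP-hard, and their efficient implementation guarantees $(e-1)/(2e-1)\approx0.387$.

These results leave open how much of the loss is unavoidable. They also ignore the horizon, although real programs are short: the original case study has ten rounds. In this paper we prove lower bounds for every horizon $T$, and give randomized policies that meet them exactly or asymptotically. Uncertainty alone limits a planner to exactly $1/2+1/(2T)$. If the planner must also run in polynomial time, and $\mathrm{NP}\ne\mathrm{RP}$, then with equal costs about half of this advantage over $1/2$ is lost. We determine that threshold for every $T$. With just two patch prices, even $1/2$ is out of reach from $T=14$ on.

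For arbitrary costs, our bounds differ by $O(T^{-2})$. The hidden constant is large, so a gap remains at short horizons. We also obtain a stationary efficient policy that raises the guarantee from 38.7% to 48.28% at all horizons. Its limiting constant is optimal unless $\mathrm{NP}=\mathrm{RP}$. We discuss earlier work in §5.

## 2 Problem Statement

### 2.1 Modeling Persistence

Let $\mathcal P$ be a finite set of patches with positive costs $c(P)$. The value $f(\mathcal R)$ of a reserve $\mathcal R\subseteq\mathcal P$ is the expected weighted number of species that persist in it. We assume Condition (4) of Golovin et al. (2011): given the environment, each protected patch evolves independently of the other patches and of whether they are protected.

One run of the population model, a *scenario*, therefore tells us which patches would retain each species. Call a pair of a species and a scenario a *target*. A patch *covers* the target if it retains that species in that scenario. Merging targets covered by the same patches gives a finite set $\Omega$, with weights $w_\omega\ge0$, such that

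$$f(\mathcal R)=\sum_{\omega\in\Omega}w_\omega\,[\mathcal R\text{ covers }\omega].$$

We identify a purchase with the set $A\subseteq\Omega$ that it covers, and write $w(A)$ for its weight.

Conversely, every such function with $w(\Omega)=1$ arises from one species. Draw a target according to $w$, let the species initially occupy the patches covering it, and let protected populations survive. The original model permits such correlated initial occupancy.

For statements about running time, the targets are listed explicitly, as in the sampled objective of the original case study. Given only a simulator, Hoeffding's inequality shows that $O(|\mathcal P|/\varepsilon^2)$ scenarios approximate all reserves with high probability, to within an additive $\varepsilon$ per unit of species weight.

### 2.2 The Dynamic Reserve Design Problem

A policy knows $f$, the costs and $T$. In round $t$ it sees an offer $\mathcal P_t\subseteq\mathcal P$ and a budget $b_t$, and irrevocably buys offered patches of total cost at most $b_t$. Unspent money is lost.

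A randomized policy is *$\alpha$-competitive* if, on every fixed sequence of offers and budgets, its expected final value is at least $\alpha$ times the best value attainable on that sequence. It is *efficient* if it runs in polynomial time for fixed $T$ and fixed accuracy $\varepsilon$. We suppress the routine rounding of irrational constants in our algorithms.

Randomization is needed to exceed $1/2$ when $T\ge2$. Against a deterministic policy, offer two disjoint patches of equal value with a budget for one, and then a copy of the one it bought.

### 2.3 Threshold Sequences

Throughout, let

$$g(x)=1-e^{-x},\qquad \beta=1-1/e,\qquad \gamma=\beta^{-1/2}-1=0.257766\ldots$$

**Equal costs.** Define

$$\rho_0=1,\qquad \rho_{n+1}=1-\rho_n e^{1/\rho_n-2}.$$

For $\alpha\in[1/2,1]$,

$$\max_{0\le q\le1}e^{-q}(1-\alpha+\alpha q)=\alpha e^{1/\alpha-2},\tag{1}$$

with unique maximizer $q=2-1/\alpha$. The map defining $\rho_n$ is increasing on $[1/2,1]$ and fixes $1/2$. Comparison with $q=0$ shows that it lies below the identity on $(1/2,1]$. It sends $1/2+x$ to $1/2+x-4x^2+O(x^3)$. Hence $\rho_T$ decreases to $1/2$, and $\rho_T=1/2+(1+o(1))/(4T)$.

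**Arbitrary costs.** Let $\sigma_\infty=(1-\gamma^2)/(2-\gamma^2)=0.4828\ldots$ For $\alpha\in[\sigma_\infty,\beta]$, put

$$\tau=\frac{(2-\gamma^2)(\alpha-\sigma_\infty)}{2((1+\gamma)\alpha-\gamma)},\qquad \delta=\gamma^2+2\gamma\tau,\qquad \lambda=1-\delta,\qquad \Psi(\alpha)=\alpha-\frac{\alpha\tau^2}{\lambda}.\tag{2}$$

Define $\sigma_1=\beta$ and $\sigma_{n+1}=\Psi(\sigma_n)$. The number $\tau$ solves $\lambda(1-\alpha)=\alpha(1-2\tau)$, which gives

$$\frac{1-\Psi(\alpha)}{1-\alpha+\alpha q}=\frac{(1-\tau)^2}{1-2\tau+\lambda q}.\tag{3}$$

On this range $\tau$ increases with $\alpha$, and we have $\tau\le0.27$, $\lambda\ge0.79$ and $\tau\le2.77(\alpha-\sigma_\infty)$. Thus $\alpha-\Psi(\alpha)\le0.61(\alpha-\sigma_\infty)$, and $\sigma_T$ decreases strictly to $\sigma_\infty$. Expanding $\Psi$ there yields

$$\sigma_T=\sigma_\infty+\frac{K+o(1)}T,\qquad K=\frac{4(1-\gamma-\gamma^2)^2}{(2-\gamma^2)^3}=0.2527\ldots,$$

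and $\sigma_T-\sigma_{T+1}=O(T^{-2})$.

| $T$ | 1 | 2 | 3 | 5 | 10 | 14 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $(T+1)/(2T)$ | 1 | .7500 | .6667 | .6000 | .5500 | .5357 | .5 |
| $\rho_T$ | .6321 | .5838 | .5619 | .5409 | .5223 | .5164 | .5 |
| $\sigma_T$ | .6321 | .5747 | .5496 | .5262 | .5060 | .4998 | .4828 |

## 3 Hard Instances

### 3.1 Composing Rounds

In our instances, a random set of targets loses its last chance of protection after each round. The clairvoyant planner buys exactly that set.

A *stage* consists of a target set $\Omega$ of weight one, patches with costs, a budget, and a random set $X\subseteq\Omega$. Let $q_\omega=\mathbb P[\omega\in X]$. The stage is *complete* if every value of $X$ is an affordable purchase. It *maps $\alpha$ to $\alpha'$* if every affordable $A$ satisfies

$$\sum_{\omega\notin A}w_\omega(1-\alpha+\alpha q_\omega)\ge1-\alpha'.\tag{4}$$

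Equivalently, $w(A)+\alpha\,\mathbb E[1-w(A\cup X)]\le\alpha'$.

**Proposition 1.** *Take $T$ stages, the last with $X=\Omega$. Suppose that the stage with $n$ rounds left maps $\alpha_{n-1}$ to $\alpha_n+\eta$, where $\eta\ge0$. Then there is a single-species instance, with a distribution over offer sequences, on which every policy has expected value at most $\alpha_T+T\eta$. For any complete stages, the last with $X=\Omega$, the same construction has clairvoyant value one on every sequence.*

*Proof.* Use the targets $\Omega_1\times\dots\times\Omega_T$ with product weights, and draw $X_1,\dots,X_T$ independently. In round $t$, use the budget of stage $t$. For each patch $S$ of that stage, offer at the same cost the patch

$$(\Omega_1\setminus X_1)\times\dots\times(\Omega_{t-1}\setminus X_{t-1})\times S\times\Omega_{t+1}\times\dots\times\Omega_T.$$

The set $\mathcal P$ contains these patches for all possible histories, so knowing $f$ reveals nothing about the draws.

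Let the purchase in round $t$ correspond to $A_t\subseteq\Omega_t$. Classifying targets by the round in which they are first covered, the final value is

$$\sum_t w(A_t)\prod_{s<t}\bigl(1-w(A_s\cup X_s)\bigr).$$

The set $X_t$ is independent of $A_t$ and the past. Backward induction with (4) therefore bounds the expectation by $\alpha_T+T\eta$. If the stages are complete, choosing $A_t=X_t$ covers everything. $\square$

### 3.2 Policies with Unlimited Computation

**Theorem 2.** *No policy for horizon $T$ is better than $(T+1)/(2T)$-competitive, even with one species, unit costs and unit budgets.*

*Proof.* With $n$ rounds left, take $n$ targets of equal weight, offer the singletons, and let $X$ be a uniformly random singleton. This stage is complete. For $n=1$ it maps every $\alpha$ to $1$. For $n\ge2$ and $\alpha=n/(2(n-1))$, the left side of (4) is at least

$$\Bigl(1-\frac1n\Bigr)\Bigl(1-\alpha\Bigl(1-\frac1n\Bigr)\Bigr)=\frac{n-1}{2n}.$$

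So the stage maps $\alpha$ to $(n+1)/(2n)$. Apply Proposition 1. $\square$

### 3.3 Efficient Policies

We use the theorem of Feige (1998), in the form recorded by Kapralov, Post, and Vondrák (2013, §2). For fixed $C,\eta>0$, given a set system on $U$ and an integer $k$, it is NP-hard to distinguish the following cases:

- **Yes:** some $k$ sets cover $U$.
- **No:** any $m\le Ck$ sets cover at most a fraction $1-(1-1/k)^m+\eta$ of $U$.

Instances with bounded $k$ can be solved by enumeration. Taking $C$ and $k$ large and adjusting $\eta$, we may assume in the No case that, for *every* $m$, any $m$ sets cover at most a fraction $g(m/k)+\eta$.

**Theorem 3.** *Fix $T\ge1$ and $\varepsilon>0$, and suppose $\mathrm{NP}\ne\mathrm{RP}$. Even with one species:*

*(a) No efficient policy is $(\rho_T+\varepsilon)$-competitive for unit costs.*

*(b) No efficient policy is $(\sigma_T+\varepsilon)$-competitive when costs take two values and all budgets are equal.*

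*Proof.* We build stages that are complete in the Yes case and satisfy (4) in the No case, up to an arbitrarily small error. In both parts, the last stage is the set system itself, with uniform weights, unit costs, budget $k$ and $X=U$. In the No case it maps every $\alpha$ to $\beta+\eta$, and $\beta=\rho_1=\sigma_1$.

*Stages for (a).* Let $\alpha=\rho_{n-1}$, and choose constants $j,N$ with $j/N$ close to $2-1/\alpha$. Take $N$ disjoint copies of the set system, with uniform weights and budget $jk$. Let $X$ be the union of $j$ uniformly chosen distinct copies.

In the No case, concavity of $g$ shows that every affordable purchase misses weight at least $e^{-j/N}-\eta$. Every $q_\omega$ equals $j/N$. By (1), the stage maps $\rho_{n-1}$ to a number arbitrarily close to $\rho_n$.

*Stages for (b).* Let $\alpha=\sigma_{n-1}$ and $\alpha'=\sigma_n$, with parameters (2). Put

$$q_0=\frac\tau\lambda,\qquad q_1=\frac{\tau+\gamma(1-\tau)}\lambda,\qquad v=\frac{q_0}{1-q_1},\qquad s_i=1-\alpha+\alpha q_i.$$

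Since $0<\tau\le0.27$ and $\lambda\ge0.79$, we have $q_0+q_1<1$ and $0<v<1$.

The stage has budget $k$ and two regions, each uniformly weighted.

- Region 1 is $U$, with total weight $W_1$. Its sets cost $1$.
- Region 0 is a cycle of $N$ targets, with total weight $W_0=1-W_1$. Each arc of $vN$ targets is a patch of cost $k$.

Let $X=U$ with probability $q_1$, and otherwise let $X$ be a uniformly random arc. Targets in region $i$ then have $q_\omega=q_i$. Choose the weights so that

$$W_0s_0v=W_1s_1\beta=:u.$$

A purchase consists of one arc or at most $k$ sets. In the No case, the left side of (4) is therefore at least $W_0s_0+W_1s_1-u-\eta$.

To evaluate this, put $h_i=1-(1-\alpha')/s_i$ and $x=\lambda(1-q_1)$. By (3),

$$h_0=\tau=xv,\qquad h_1=1-\sqrt\beta\,(1-\tau)=\beta(1-x).$$

Thus $\sum_iW_is_ih_i=u$, and

$$W_0s_0+W_1s_1-u=\sum_iW_is_i(1-h_i)=1-\alpha'.$$

Replacing $v,q_1,W_1$ by nearby rationals, with $vN$ an integer, changes this by an arbitrarily small amount.

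*The reduction.* In the Yes case, all these stages are complete. Since $T$ and the number of values of each $X$ are constants, Proposition 1 produces an instance of polynomial size. Its offers can be sampled without knowing a cover.

Make the total error at most $\varepsilon/2$. A policy with the stated ratio then has expected values that differ by at least $\varepsilon/2$ between the two cases. Values lie in $[0,1]$, so $O(\varepsilon^{-2})$ runs distinguish the cases. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. $\square$

## 4 Optimization Algorithm

We now show that these instances are essentially the worst ones. In each round, our policy computes a lottery that stands in for the clairvoyant purchase, and then covers each target with a probability prescribed by that lottery. Targets already covered are given weight zero.

### 4.1 Problem Structure

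Suppose the later rounds guarantee a ratio $\alpha$, and we want $\alpha'$ overall. We always have $0.48\le\alpha'\le\alpha\le1$ and $\alpha'\le3/4$. For $q\in[0,1]$ define

$$\psi(q)=\min\Bigl\{\alpha',\frac{\alpha(1-\alpha')}{1-\alpha+\alpha q}\Bigr\},$$

$$H(q)=\alpha'-(1-q)\psi(q)=\max\Bigl\{\alpha'q,\;1-\frac{1-\alpha'}{1-\alpha+\alpha q}\Bigr\},$$

reading a fraction with zero denominator as $+\infty$. Checking the two branches gives $\psi\le\alpha(1-H)$.

**Proposition 4.** *Suppose that, for any weights, offer and budget, we can find $q\in[0,1]^\Omega$ and sample an affordable $A$ such that*

$$\mathbb P[\omega\in A]\ge(1-\varepsilon)H(q_\omega)\quad\text{for all }\omega,\tag{5}$$

$$\sum_\omega w_\omega q_\omega\psi(q_\omega)\ge(1-\varepsilon)\sum_{\omega\in O}w_\omega\psi(q_\omega)\quad\text{for all affordable }O.\tag{6}$$

*Then a $(1-\eta)\alpha$-competitive policy for $n$ rounds yields a $(1-\eta)(1-\varepsilon)^2\alpha'$-competitive policy for $n+1$ rounds.*

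Note that for $n=0$ the assumption on the later rounds holds for every $\alpha$.

*Proof.* Buy $A$, and run the given policy on the remaining weights. Let $O$ be the clairvoyant first purchase, and let $Z$ be the targets outside $O$ that its later purchases cover. With $p_\omega=\mathbb P[\omega\in A]$, our expected value is at least $1-\eta$ times

$$\sum_\omega w_\omega p_\omega+\alpha\sum_{\omega\in Z}w_\omega(1-p_\omega).$$

This is affine in $p$, with nonnegative coefficients and constant term. By (5), it is at least $1-\varepsilon$ times its value at $p_\omega=H(q_\omega)$. At that point, the contribution per unit weight is

- $H=\alpha'+q\psi-\psi$ on $O$;
- $H+\alpha(1-H)\ge H+\psi=\alpha'+q\psi$ on $Z$;
- $H\ge q\psi$ elsewhere.

By (6) and $\psi\le\alpha'$, the sum is at least $(1-\varepsilon)\alpha'w(O\cup Z)$. $\square$

### 4.2 Computing the Lottery

Each setting below has a family of *plans*, and each plan has a *profile* in $[0,1]^\Omega$. The profile of a lottery over plans is its expected profile. Over these profiles we maximize the concave function

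$$\Phi(q)=\sum_\omega w_\omega\int_0^{q_\omega}\psi(x)\,dx.$$

A maximizer satisfies, with $\varepsilon=0$,

$$\langle\nabla\Phi(q),q\rangle\ge(1-\varepsilon)\max_{q'}\langle\nabla\Phi(q),q'\rangle.\tag{7}$$

If every affordable purchase is the profile of a plan, (7) implies (6).

If we can maximize nonnegative linear functions over profiles, the method of Frank and Wolfe (1956) reaches (7) in $O(\varepsilon^{-2})$ steps. To see this, let $W=\max_{q'}\langle w,q'\rangle$. We have $1/9\le\psi\le1$, and $\psi$ is $3$-Lipschitz. While (7) fails, moving a fraction $\zeta$ toward the maximizing $q'$ raises $\Phi$ by at least $\zeta\varepsilon W/9-3\zeta^2W$. Take $\zeta=\varepsilon/54$, and use $0\le\Phi\le W$.

### 4.3 Unlimited Computation and Equal Costs

**Theorem 5.** *For every $T$:*

*(a) There is a $(T+1)/(2T)$-competitive policy for arbitrary costs.*

*(b) For equal costs and every $\varepsilon>0$, there is an efficient $(\rho_T-\varepsilon)$-competitive policy.*

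Thus Theorems 2 and 3(a) are tight at every horizon.

*Proof.* (a) Exact optimization gives ratio one for a single round. For the inductive step, let $\alpha=(n+1)/(2n)$ and $\alpha'=1-1/(4\alpha)=(n+2)/(2n+2)$. The plans are the affordable purchases. Sample $A$ from a lottery maximizing $\Phi$, so that $p=q$. Since $(1-q)(1-\alpha(1-q))\le1/(4\alpha)$, we have $q\ge H(q)$. Proposition 4 applies with no error.

(b) Let $\alpha=\rho_n$ and $\alpha'=\rho_{n+1}$, and suppose the budget buys $k\ge1$ patches. A plan is a vector $z\ge0$ on the offered patches with $\sum_Pz_P\le k$. Write $z(\omega)=\sum_{P\text{ covers }\omega}z_P$. The plan's profile is $\min\{1,z(\omega)\}$, so linear optimization over profiles is a linear program.

Compute a lottery satisfying (7), and let $\bar z$ be its mean plan. Make $k$ independent draws, each selecting $P$ with probability $\bar z_P/k$. Then $p_\omega\ge g(\bar z(\omega))\ge g(q_\omega)$. Finally, $g(q)\ge H(q)$, by (1) and because $g(q)\ge\beta q\ge\alpha'q$. Apply Proposition 4 in every round, with accuracy $\varepsilon/(2T)$. $\square$

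### 4.4 Arbitrary Costs

Expensive patches cannot be drawn independently, so plans will list them explicitly. Scale the budget to one, and let $1/\varepsilon$ be a large integer. A plan is a pair $(L,z)$ with the following properties.

- $L$ is an affordable set of at most $\varepsilon^{-5}$ offered patches. It leaves the budget $B=1-c(L)$.
- $z\ge0$ has total cost at most $B$, and is supported on offered patches of cost at most $\varepsilon^4B$.

Its profile is $1$ on targets covered by $L$, and $\min\{1,z(\omega)\}$ elsewhere. Linear optimization takes one linear program for each $L$.

These plans approximate every affordable purchase $O$. Sort its patches by decreasing cost, and cut them into blocks of $\varepsilon^{-4}$. Discard block $j$, with $j$ uniform in $\{1,\dots,1/\varepsilon\}$. Put the earlier blocks in $L$ and the later ones in $z$. If any later patch exists, block $j$ is full and costs at most $B$, so this is a plan. Every target of $O$ remains covered with probability at least $1-\varepsilon$. Hence (7) implies (6) with error $2\varepsilon$.

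It remains to achieve (5). Rounding each plan separately covers only a fraction $\beta$ of its fractional part. We repair this by pooling the fractional parts of different plans, and occasionally spending the whole budget on the pool.

**Proposition 6.** *Let $\alpha\in[\sigma_\infty,\beta]$ have $\tau\le10^{-4}$ in (2), and let $\alpha'=\Psi(\alpha)$. Given any lottery over plans with profile $q$, we can efficiently sample an affordable $A$ with $\mathbb P[\omega\in A]\ge(1-21\varepsilon)H(q_\omega)$ for all $\omega$.*

*Proof.* **Linear bounds on $H$.** For $d\in[0,1]$ let

$$\Lambda_d(u)=d^2+2\tau d(1-d)+(1-d)^2u.$$

By (3) and the AM–GM inequality, $\Lambda_d(\lambda q)$ is at least the second branch of $H(q)$. It is affine in $q$, nonnegative at $0$ and at least $\alpha'$ at $1$, so it also dominates the first branch. Thus $H(q)\le\Lambda_d(\lambda q)$ for every $d$.

**Sampling.** Expectations below are over the lottery. If $\mathbb EB=0$, buying a random $L$ gives coverage $q\ge\Lambda_0(\lambda q)$, and we are done. Otherwise put

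$$\mu=\lambda\,\mathbb EB,\qquad \bar z=\frac{\mathbb Ez}{\mathbb EB},\qquad \theta=\begin{cases}\mu,&\mu\le1/3,\\ 1-0.18/\mu,&\mu>1/3.\end{cases}$$

The vector $\bar z$ costs at most one. Let $B'=B$ if $B\ge\varepsilon$, and $B'=0$ otherwise.

- With probability $\delta$, set $L=\emptyset$, $B=1$ and $x=\bar z$.
- With probability $\lambda$, draw $(L,z)$ and set $x=(1-\theta)z+\theta B'\bar z$.

In both cases $x$ costs at most $B$, and uses only patches of cost at most $\varepsilon^3B$. Sample each patch independently with probability $g((1-\varepsilon)x_P)$. Buy $L$, together with the sample if it costs at most $B$.

Fix a target $\omega$, and condition on the first sampled patch that covers it, in some fixed order. The cost of the other sampled patches has mean at most $(1-\varepsilon)B$ and variance at most $\varepsilon^3B^2$. By Chebyshev's inequality, the sample is rejected with probability at most $4\varepsilon$. So an accepted sample covers $\omega$ with probability at least $(1-5\varepsilon)g(x(\omega))$.

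**Reduction to scalar inequalities.** For a plan, let $\ell=[L\text{ covers }\omega]$ and $r=(1-\ell)\min\{1,z(\omega)\}$. Put

$$a=\lambda\,\mathbb E\ell,\qquad y=\lambda\,\mathbb Er,\qquad \xi=y/\mu.$$

Then $a+y=\lambda q_\omega\le1$ and $\bar z(\omega)\ge\xi$. The coverage probability is at least $(1-5\varepsilon)V_0$, where

$$V_0=\delta g(\xi)+\lambda\,\mathbb E\bigl[\ell+(1-\ell)\,g((1-\theta)r+\theta B'\xi)\bigr].$$

Let $V=V_0+\varepsilon g(\xi)$. Since $\delta>1/16$, we have $V\le(1+16\varepsilon)V_0$. It therefore suffices to find $d$ with $V\ge\Lambda_d(y+a)$.

We use two lower bounds on the bracket in $V_0$. Concavity of $g$ gives

$$\ell+(1-\theta)\beta r+(1-\ell)\theta B'g(\xi).$$

Applying $e^{-st}\le1-s\,g(t)$, valid for $s\in[0,1]$, to both terms of the exponent gives

$$m+(1-m)B'g(\theta\xi),\qquad\text{where } m=\ell+r\,g(1-\theta).$$

In both bounds, replacing $B'$ by $B$ adds at most $\varepsilon g(\xi)$, which $V$ allows for. Since $(1-\ell)B\ge B-\ell$, the first bound yields

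$$V\ge(\delta+\theta\mu)g(\xi)+(1-\theta)\beta y+(1-\theta g(\xi))a.\tag{8}$$

In the second bound, $(1-m)B$ is at least $B-m$, and also at least $e^{\theta-1}(B-\ell)$. When $\theta=\mu$ we have $\theta\xi=y$, so

$$V\ge\delta g(\xi)+\mu g(y)+e^{-y}\bigl(a+y\,g(1-\mu)\bigr),\tag{9}$$

$$V\ge\delta g(\xi)+y\,g(1-\mu)+\mu e^{\mu-1}g(y)+\bigl(1-e^{\mu-1}g(y)\bigr)a.\tag{10}$$

We will also use $e^s-1-s\le0.57s^2$ for $0\le s\le1/3$. Let $D=1-\sqrt\beta=\gamma\sqrt\beta=0.2049\ldots$

**Case 1: $y\le\mu\le1/3$.** Take $d=D\xi$. Since $y\le\xi/3\le2d$, the coefficient of $a$ in (9) is at least $(1-d)^2$.

Expanding $g(\xi)/\xi=\int_0^1e^{-v}e^{(1-\xi)v}\,dv$ in powers of $1-\xi$ gives

$$g(\xi)\ge\xi\bigl(\beta+0.264(1-\xi)+0.08(1-\xi)^2\bigr).\tag{11}$$

In particular, $d(1-d)=\gamma\xi(\beta+D\sqrt\beta(1-\xi))\le\gamma g(\xi)$. Hence $\delta g(\xi)\ge\gamma^2g(\xi)+2\tau d(1-d)$.

With $s=\mu-y$, the remaining terms of (9) equal

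$$\beta y+s\,g(y)-\frac ye(e^s-1)\ \ge\ \beta y+sy\,(\beta-y/2-0.21s).$$

Now substitute (11), $sy=\mu^2\xi(1-\xi)$, $y\le\xi/3$ and $s\le(1-\xi)/3$. We find that $V-\Lambda_d(y+a)$ is at least $\xi(1-\xi)$ times

$$\bigl(\beta-\xi/6-0.07(1-\xi)\bigr)\mu^2-D(2-D-D\xi)\mu+\gamma^2(\beta+0.344-0.08\xi).$$

This expression is affine in $\xi$. At $\xi=0$ it is at least $0.562\mu^2-0.368\mu+0.0648$. At $\xi=1$ it is at least $0.465\mu^2-0.326\mu+0.0595$. Both quadratics have negative discriminant, so it is positive.

**Case 2: $\mu\le1/3$ and $y>\mu$.** The coefficient of $a$ in (10) is at least $1-e^{-2/3}\beta\ge\beta$. Rearranging (10) gives

$$V\ge\beta(\delta+y+a)+\frac1e\Bigl[\delta g(\xi-1)-y\mu e^\mu\Bigl(\frac{g(\mu)}\mu-\frac{g(y)}y\Bigr)\Bigr].$$

We have $g(\xi-1)\ge(\xi-1)/\xi=(y-\mu)/y$. Also, $g(x)/x$ is convex, with derivative $-e^{-\mu}(e^\mu-1-\mu)/\mu^2$ at $\mu$. So the bracket is at least

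$$(y-\mu)(\delta/y-0.57\,y\mu).$$

If $y\le1/2$, this is nonnegative, and $V\ge\beta(\delta+y+a)=\Lambda_D(y+a)$.

If $y>1/2$, use $\mu(y-\mu)\le y^2/4$ to get $V\ge\beta(\gamma^2+y+a)-0.053y^3$. This exceeds $\Lambda_{1/3}(y+a)$ at $y=1/2$ and at $y=1$, and by concavity in between.

**Case 3: $\mu>1/3$.** Let $\nu=1/\mu\in(1,3)$. We claim that

$$(1-\nu/9)\,g(\nu y)\le1-(1+y)^{-2}\qquad(0<y\le1).\tag{12}$$

The partial fraction expansion

$$\frac1{g(x)}=\frac1x+\frac12+x\sum_{n\ge1}\frac2{x^2+4\pi^2n^2}$$

gives $1/g(x)\ge1/x+1/2+x/14$ on $(0,3]$, since the sum decreases in $x$ and exceeds $0.073$ at $x=3$. The reciprocal of the right side of (12) is $1+\frac1{2y}-\frac1{2(2+y)}$, which is at most $\frac1{2y}+\frac34+\frac y8$. So (12) follows from

$$\frac{(3-\nu)(6-\nu)}{18\nu y}-\frac{3-\nu}{12}+\Bigl(\frac{43\nu}{504}-\frac18\Bigr)y\ge0.$$

For $\nu\le2$, the left side is at least $(3-\nu)(\frac19-\frac1{12}-\frac1{50})>0$. For $\nu\ge2$, it is at least $(3-\nu)(\frac1{18y}+\frac y{22}-\frac1{12})$, which is positive by AM–GM. This proves (12).

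Let $C(y)=(\gamma^2+\theta\mu)g(\nu y)+(1-\theta)\beta y$. Our choice $\theta=1-0.18\nu$ gives

$$\theta\le\gamma^2\nu+\theta\le1-\nu/9,\qquad C'(0)=1+(\gamma^2-0.18/e)\nu\ge1+2\cdot10^{-4}\ge1+2\tau.$$

By (12), $C'(y)\ge(1+y)^{-2}+2\tau$ and $1-\theta g(\xi)\ge(1+y)^{-2}$. Thus (8) yields

$$V\ge\frac y{1+y}+2\tau y+\frac a{(1+y)^2}\ge\Lambda_d(y+a)\qquad\text{for }d=\frac y{1+y}.\qquad\square$$

**Theorem 7.** *There is an absolute constant $T_0$ such that, for arbitrary costs and every $\varepsilon>0$:*

*(a) For every $T$, there is an efficient $(\sigma_{T+T_0}-\varepsilon)$-competitive policy.*

*(b) One stationary policy, which does not use $T$ and takes polynomial time per round for fixed $\varepsilon$, is $(\sigma_\infty-\varepsilon)$-competitive at all horizons.*

Since $\sigma_T-\sigma_{T+T_0}=O(T^{-2})$, Theorem 3(b) is tight to that order.

*Proof.* (a) Choose $T_0$ so that $\tau\le10^{-4}$ at $\alpha=\sigma_{T_0}$. Start from this $\alpha$ with zero rounds, and apply Propositions 4 and 6 a total of $T$ times with sufficiently fine accuracy.

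(b) Use $\alpha=\alpha'=\sigma_\infty=\lambda/(1+\lambda)$ in every round, where $\lambda=1-\gamma^2$. Then $H(q)=\lambda q/(1+\lambda q)$ and $\psi=\alpha(1-H)$. Inequality (6) becomes

$$\sum_\omega w_\omega H(q_\omega)\ge(1-2\varepsilon)\lambda\sum_{\omega\in O}w_\omega(1-H(q_\omega)).$$

With Proposition 6, this gives

$$\sum_{\omega\in O}w_\omega(1-p_\omega)\le(1/\lambda+O(\varepsilon))\sum_\omega w_\omega p_\omega.$$

Take $O$ to be the clairvoyant purchase of the round. The left side is the expected weight of $O$ still uncovered afterwards, and the sum on the right is our expected gain. Summing over rounds, the clairvoyant value is at most $1+1/\lambda+O(\varepsilon)$ times our expected value. Rescaling $\varepsilon$ completes the proof. $\square$

## 5 Related Work

**Conservation planning.** Costello and Polasky (2004) treat sequential site selection as a stochastic dynamic program. Our model and benchmark are those of Golovin et al. (2011). Their guarantees combine the locally greedy analysis (Fisher, Nemhauser, and Wolsey 1978; Goundan and Schulz 2007) with the knapsack algorithm of Sviridenko (2004). Chekuri and Kumar (2004) give a related greedy analysis for coverage with group budgets. For equal costs, buying one patch at a time greedily already gives $1/2$. For arbitrary costs, we know of no published efficient guarantee above $(e-1)/(2e-1)$.

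**Online submodular optimization.** The closest lower bound is that of Kapralov, Post, and Vondrák (2013), who rule out efficient ratios above $1/2$ for online welfare with coverage valuations unless $\mathrm{NP}=\mathrm{RP}$. The idea of combining Feige's instances with random deactivation is theirs. They do not determine ratios at a fixed horizon, and they have no knapsack budgets. Dobzinski and Schapira (2006) obtain a randomized advantage over $1/2$ that depends on the number of bidders. Abdi et al. (2026), adapting a construction that they credit to Udwani and Wajc, prove unconditional bounds for coverage under random arrivals. Dütting et al. (2025) obtain a tight $3/4$ for coverage with bounded recourse by hedging against an unknown future set, which closely parallels our two-round case without computational limits.

**Multi-stage allocation.** Feng and Niazadeh (2022) prove the ratio $1-(1-1/K)^K$ for bipartite allocation in $K$ batches. We follow them in solving a different convex program at each stage. Patton (2025) uses auxiliary concave objectives for general divisible allocation. In our setting, indivisible purchases and computational hardness lead to different recurrences and limits. Enumerating expensive items and rounding cheap ones is standard (Kulik, Shachnai, and Tamir 2009). Proposition 6 adds the pooling of leftover budgets across plans.

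## 6 Conclusion

We determined how far the guarantees for dynamic reserve design can be improved by randomized policies, in the absence of colonization between patches. The ratio $1/2$ can be raised to exactly $(T+1)/(2T)$. For listed scenarios, and unless $\mathrm{NP}=\mathrm{RP}$, the efficient threshold is $\rho_T$ with equal costs and $\sigma_T-O(T^{-2})$ with arbitrary costs. The best constant that can replace 38.7% at all horizons is therefore $\sigma_\infty=0.4828\ldots$

We have not proved that $\sigma_T$ itself is attainable for each $T\ge2$, and our $T_0$ is several thousand. Extending Proposition 6 to all $\alpha\in[\sigma_\infty,\beta]$ would close this gap. Our policies also rely on the coverage structure of persistence, so their guarantees are not claimed for general submodular objectives.
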